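# Projecting Out Many Directions before Analytic Shrinkage

Claude

*Autonomous unpublished manuscript*

## Abstract

Orthogonal complement shrinkage removes the $r$ leading sample eigendirections and applies the Ledoit–Wolf formula to what is left, as though the projected observations were a fresh sample. We determine how wrong this can be. Suppose that the dimension is at least proportional to the sample size $n$, the kurtosis is bounded, and standardized moments of order $a>4$ are bounded. Then the worst-case error of the shrinkage intensity, over all covariance matrices, is of order $(r/n)^{\min(1/2,\,1-4/a)}$. No eigengap, bound on the spectrum or independence of coordinates is needed. The formula is thus consistent for every covariance structure exactly when $r=o(n)$, and eight moments are necessary and sufficient for the Gaussian rate. With four moments, standard shrinkage is consistent, but projecting out a single direction can destroy consistency. We also obtain an oracle inequality for an automatic choice of $r$.

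## 1 Introduction

Analytic shrinkage [1] pulls the sample covariance matrix towards a multiple of the identity, with an intensity given in closed form. Bartz and Müller [2] observed that strong eigendirections drive this intensity to zero. Their remedy, *oc-shrinkage*, leaves the leading sample eigendirections alone and applies the formula on their orthogonal complement. They prove consistency for one removed direction, one growing eigenvalue and sixteen moments. Their algorithm, however, removes as many directions as the data suggest, whatever the spectrum.

The formula was derived for a fixed subspace, and the complement is chosen from the same data. How many directions can be removed before this matters, and at what cost in moments?

Existing theory covers parts of this question. Results for factor and spiked models [3, 4, 5] need well separated leading eigenvalues, whose number is fixed or grows slowly. Results on eigenvector overlaps [6, 7, 8] describe all sample eigendirections and are more precise than ours where they apply. They assume independent components and a spectrum which is bounded, apart from finitely many spikes. Bounds without eigengaps are known for the reconstruction error of PCA with sub-Gaussian data [9, 10]. That error is the trace of the true covariance on the complement, whereas the intensity also depends on quadratic quantities and on fourth powers of the projected observations.

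Our answer has three parts. First, we identify two ways in which the projection misleads the formula: tied eigenvalues cause too much shrinkage, and outliers cause too little. Second, we prove that no covariance structure gives an error of larger order than these two. Third, we deduce that the number of removed directions can be selected from the analytic estimates alone. All proofs are in the supplemental material.

## 2 Overview of orthogonal complement shrinkage

Let $x,x_1,\dots,x_n\in\mathbb R^p$ be i.i.d. with mean zero and covariance $C$, whose eigenvalues are $\gamma_1\ge\dots\ge\gamma_p>0$. Let $S=n^{-1}\sum_t x_tx_t^\top$. We write $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ for the Frobenius norm and inner product.

Let $P_r$ project onto the orthogonal complement of the $r$ leading eigenvectors of $S$, with ties broken arbitrarily. Put
$$q=p-r,\qquad S_r=P_rSP_r,\qquad \hat\tau_r=\operatorname{tr}S_r,\qquad T_r=\hat\tau_rP_r/q .$$
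As in Theorem 5 of [2], the benchmark is the best intensity for the complement that was actually selected:
$$\lambda_r^\star=\arg\min_\lambda\|P_rCP_r-(1-\lambda)S_r-\lambda T_r\|^2 .$$

Let $\xi_t=P_rx_tx_t^\top P_r-\|P_rx_t\|^2P_r/q$. These matrices have average $\bar\xi=S_r-T_r$. The analytic formula, applied to the projected data, is
$$\hat\lambda_r=\frac{\hat V_r}{\hat E_r},\qquad \hat V_r=\frac1{n(n-1)}\sum_t\|\xi_t-\bar\xi\|^2,\qquad \hat E_r=\|S_r-T_r\|^2 .$$
The resulting estimator is $C_r^{oc}=S-\hat\lambda_r(S_r-T_r)$. Standard shrinkage is the case $r=0$.

To compare the two intensities, split $\|S_r\|^2=\hat\sigma_r^2+F_r$, where
$$\hat\sigma_r^2=n^{-2}\sum_{s\ne t}(x_s^\top P_rx_t)^2,\qquad F_r=n^{-2}\sum_t\|P_rx_t\|^4 .$$
Expanding the squares gives $\hat E_r=\hat\sigma_r^2+F_r-\hat\tau_r^2/q$ and
$$(1-\lambda_r^\star)\hat E_r=\langle C,S_r-T_r\rangle=\langle C,S_r\rangle-\hat\tau_r\operatorname{tr}(P_rC)/q,\tag{1}$$
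$$(1-\hat\lambda_r)\hat E_r=\tfrac n{n-1}\big(\hat\sigma_r^2-(\hat\tau_r^2-F_r)/q\big).\tag{2}$$

## 3 Implicit costs of the projection

We consider two sequences of models with $n\to\infty$ and $p\ge n$. Write $\rho=r/n$.

In **model A** the data are Gaussian, and the cut runs through a group of equal eigenvalues:
$$C=\operatorname{diag}(I_{r+1},\ \gamma I_{p-r-1}),\qquad \gamma=\sqrt n/(p-r-1).$$

**Theorem 1** (tied eigenvalues). *In model A, let $r\to\infty$ and $\rho\le1/4$. Up to errors $O(\rho)+o_P(\sqrt\rho)$, with an absolute constant in $O(\rho)$,*
$$\lambda_r^\star=\tfrac12,\qquad \hat\lambda_r-\lambda_r^\star=\sqrt\rho .$$

The strong direction left in the complement is the one whose variance happened to be underestimated most. The formula ignores this selection and shrinks too much.

In **model B** the covariance is spherical and there are about $2r$ outliers. Fix $a\in[4,8]$ and let $x=\sqrt h\,z$, with $z$ standard normal. The independent factor $h$ equals $L=\rho^{-2/a}$ with probability $2\rho$, and equals $1$ otherwise. Since $\mathbb Eh^{a/2}\le3$, the standardized moments of order $a$ stay bounded in every direction.

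**Theorem 2** (outliers). *In model B, let $1\le r=o(n)$ and $\varepsilon=\rho^{1-4/a}$. Then $\lambda_r^\star=1$. If $r\to\infty$,*
$$\hat\lambda_r-\lambda_r^\star=-(1+o_P(1))\,\frac{\varepsilon}{2(1+\varepsilon)} .$$
*If $r$ is fixed, $\liminf\mathbb P(\hat\lambda_r-\lambda_r^\star\le-\varepsilon/20)>0$.*

Here the leading sample eigenvectors mix the outliers. Removing an even mixture of two outliers halves both squared norms, so $F_r$ records only half of the noise they still contribute. For $a=4$ we have $\varepsilon=1$, and the formula is inconsistent already at $r=1$.

## 4 Orthogonal complement shrinkage for arbitrary covariance structures

**Assumptions** Let $K\ge1$ be a constant, and let $y_j$ be the coordinates of $x$ in an eigenbasis of $C$.

**Assumption 1** (**B1**, kurtosis). *For all $u$, $\ \mathbb E(u^\top x)^4\le K(u^\top Cu)^2$.*

**Assumption 2** (**B2**, moments in the eigenbasis). *For a given $a\in[4,8]$ and all $j$, $\ \mathbb E|y_j|^a\le K\gamma_j^{a/2}$.*

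Neither assumption restricts $C$. For $a=8$, **B2** is the upper half of the moment relation A6 in [2]. **B1** replaces their dependence condition A3′, and we do not claim that it follows from it. It holds for independent components and for elliptical laws of bounded kurtosis.

**Theoretical results on the complement and on consistency** The population quantities are
$$\tau_r=\sum_{j>r}\gamma_j,\qquad \sigma_r^2=\sum_{j>r}\gamma_j^2,\qquad \Omega_r=\sigma_r^2+\tau_r^2/n .$$
Fix a largest order $k$ with $1\le k<p$, and put
$$\delta=\sqrt{k/n},\qquad \varepsilon=(k/n)^{1-4/a}.$$
For $k\le n$ we have $\delta\le\varepsilon\le1$. Below, $\alpha\in(0,1)$ is arbitrary, and $c_0,c>0$ depend only on $K$ and $\alpha$.

**Theorem 3** (the empirical complement). *Let **B1**, **B2** hold and $\delta\le c_0$. With probability at least $1-\alpha$, for all $0\le r\le k$,*
$$|\hat\tau_r-\tau_r|+|\operatorname{tr}(P_rC)-\tau_r|\le c\,\delta\,\tau_r,$$
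$$|\hat\sigma_r^2-\sigma_r^2|+|\langle C,S_r\rangle-\sigma_r^2|\le c\,\varepsilon\,\Omega_r .$$

The bounds involve neither $p$ nor $\gamma_1,\dots,\gamma_r$. They hold even when $P_r$ is far from every true eigenprojection.

Perturbation bounds in operator norm cannot give this, because $S-C$ is dominated by strong directions and outliers. The proof instead uses that $P_r$ minimizes $\|PSP\|$ among projections of its rank. We split $\|S_r\|^2$ into terms which can each be bounded from below, a direction in which heavy tails do little harm. The lower bounds add up to nearly the value on the true complement, so each of them is nearly an equality.

**Theorem 4** (consistency of oc-shrinkage). *Let **B1**, **B2** hold, $p\ge n/K$ and $\varepsilon\le c_0$. With probability at least $1-\alpha$,*
$$\max_{0\le r\le k}|\hat\lambda_r-\lambda_r^\star|\le c\,(k/n)^{1-4/a}.$$
*For $r=0$, **B1** and $p\ge n/K$ alone give $\hat\lambda_0-\lambda_0^\star=O_P(n^{-1/2})$.*

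The last statement is routine and is included for contrast with Theorem 2.

By Theorem 2, the rate is attained for every $a\in(4,8]$. By Theorem 1, the rate $\sqrt{k/n}$ reached at $a=8$ cannot be improved even for Gaussian data. Theorem 1 with a small fixed $\rho$ also shows that uniform consistency fails whenever $k/n\not\to0$.

## 5 Automatic order selection

Since Theorem 4 is simultaneous in $r$, it applies to any data-driven order $\hat r\le k$. This includes the stepwise rule of [2], capped at $k$.

The theorem also justifies a direct choice of the order. The formula predicts that $C_r^{oc}$ improves on the squared error of $S$ by $\hat\lambda_r\hat V_r$. Let $\hat r$ maximize this prediction over $0\le r\le k$.

**Theorem 5** (oracle inequality). *Under the assumptions of Theorem 4, with probability at least $1-\alpha$,*
$$\|C_{\hat r}^{oc}-C\|^2\le\min_{0\le r\le k}\|C_r^{oc}-C\|^2+c\,\varepsilon\,\mathbb E\|S-C\|^2 .$$

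For $a>4$ and $k=o(n)$, not knowing the best order therefore costs a vanishing fraction of the risk of the sample covariance.

## 6 Discussion

Treating PCA residuals as a fresh sample is valid for $o(n)$ removed directions, whatever the covariance structure. The projection has a cost in moments which standard shrinkage does not have. More than four are needed for consistency, and eight are needed before outliers matter no more than tied eigenvalues.

Two questions remain open. Theorem 3 holds for all $p$, but for $p=o(n)$ and a nearly spherical complement, $\hat E_r$ is much smaller than $\Omega_r$, and we have not found the sharp error of the intensity there. Also, Theorem 5 concerns a search over all orders, and we prove no such guarantee for stepwise stopping.

---

# Supplemental Material

## 1 Proofs

### 1.1 Proof of Theorem 1

Let $X=(x_1,\dots,x_n)$, $G=X^\top X/n$ and $G_r=X^\top P_rX/n$. The matrix $G_r$ is $G$ without its $r$ leading eigencomponents, so $0\preceq G_r\preceq G$. Write $\operatorname{dg}$ and $\operatorname{off}$ for the sums of squared diagonal and squared off-diagonal entries. Then
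$$\hat\tau_r=\operatorname{tr}G_r,\qquad F_r=\operatorname{dg}G_r,\qquad\hat\sigma_r^2=\operatorname{off}G_r .$$

We use the following bound [11]. For $i\le j$, the singular values of a standard Gaussian $i\times j$ matrix lie within $\sqrt i+s$ of $\sqrt j$, with probability at least $1-2e^{-s^2/2}$.

**Lemma 1.** *Let $W=Z^\top Z/p'$, where $Z$ is standard Gaussian of size $p'\times n'$, with $n'\le n$ and $p'\ge n/2$.*

*(i) With probability tending to one, $\|W\|_{op}\le9$. Moreover, $\operatorname{tr}W-n'$, $\operatorname{dg}W-n'$ and $\operatorname{off}W-n'^2/p'$ are $O_P(1)$.*

*(ii) If $W'$ is symmetric, $\|W\|_{op},\|W'\|_{op}\le9$ and $\operatorname{rank}(W-W')\le j$, then each of $\operatorname{tr}$, $\operatorname{dg}$, $\operatorname{off}$ differs by $O(j)$ between $W$ and $W'$.*

*Proof.* (i) The norm bound follows from [11]. The three statistics have means $n'$, $n'(1+2/p')$ and $n'(n'-1)/p'$. Their variances are $O(n'/p')$, $O(n'/p')$ and $O(n'^2/p'^2+n'^3/p'^3)$.

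(ii) The trace norm of $W-W'$ is at most $18j$. Pair this matrix with $I$, with $W+W'$, and with the diagonal part of $W+W'$. ∎

*Proof of Theorem 1.* Write $\simeq$ for equality up to $O(\rho)+o_P(\sqrt\rho)$. Note that $n^{-1/2}=o(\sqrt\rho)$. All $O(\cdot)$ bounds below hold with probability tending to one.

Let $p'=p-r-1$, and let $J$ project onto the first $r+1$ coordinates. Then $G=X^\top JX/n+W/\sqrt n$, with $W$ as in Lemma 1 and $n'=n$. The smallest positive eigenvalue $\mu$ of $X^\top JX/n$ satisfies
$$\mu=(1-\sqrt\rho)^2+o_P(\sqrt\rho).$$
The lower bound is [11]. Along subsequences on which $\rho$ converges, the upper bound follows from the Marchenko–Pastur law, or from its semicircle limit [12] if $\rho\to0$.

Write $G_r=l\,vv^\top+G_{r+1}$, where $(l,v)$ is eigenpair number $r+1$ of $G$. Weyl's inequality gives $l\simeq\mu$ and $\|G_{r+1}\|_{op}\le9/\sqrt n$. The matrices $\sqrt n\,G_{r+1}$ and $W$ differ by rank at most $2r+2$. Hence Lemma 1 gives
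$$\operatorname{tr}G_{r+1}/\sqrt n\simeq1,\qquad\operatorname{dg}G_{r+1}\simeq1,\qquad\operatorname{off}G_{r+1}\simeq n/p'.$$

Adding $l\,vv^\top$ raises the squared Frobenius norm by $l^2$. It raises $\operatorname{dg}$ by $l^2\sum_tv_t^4+O(n^{-1/2})$. By rotation invariance, $v$ is uniform on the sphere up to sign, so $\mathbb E\sum_tv_t^4=3/(n+2)$. Thus $F_r\simeq1$, $\hat\sigma_r^2\simeq\mu^2+n/p'$ and $\hat\tau_r^2/q\simeq n/p'$. By (2),
$$\hat E_r\simeq1+\mu^2,\qquad(1-\hat\lambda_r)\hat E_r\simeq\mu^2 .$$

Since $S_r-T_r$ is traceless, the right side of (1) equals $(1-\gamma)\langle J,S_r-T_r\rangle$. For a unit vector $w$ in the range of $P_{r+1}$,
$$\sqrt\mu\,\|Jw\|\le n^{-1/2}\big(\|X^\top w\|+\|X^\top(I-J)w\|\big)\le6n^{-1/4}.$$
So $\operatorname{tr}(JP_{r+1})=O(r/\sqrt n)$. Both $\|S_{r+1}\|_{op}$ and $\hat\tau_r/q$ are $O(n^{-1/2})$. It follows that $\langle J,S_{r+1}\rangle\simeq0$ and $\langle J,T_r\rangle\simeq0$. Finally,
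$$\langle J,S_r-S_{r+1}\rangle=v^\top X^\top JXv/n=l-v^\top Wv/\sqrt n\simeq\mu .$$
Therefore
$$1-\lambda_r^\star\simeq\frac{\mu}{1+\mu^2}\simeq\frac12,\qquad\hat\lambda_r-\lambda_r^\star\simeq\frac{\mu(1-\mu)}{1+\mu^2}\simeq\sqrt\rho .\qquad∎$$

### 1.2 Proof of Theorem 2

As $C$ is spherical, (1) gives $\lambda_r^\star=1$. Rescale the data by $\sqrt{n/p}$, which changes neither intensity. Note that $L\to\infty$, $rL^2=n\varepsilon$ and $rL=o(n\varepsilon)$.

Condition on the set of outliers, and suppose that its size $m$ satisfies $r<m\le3r$. Partition the Gram matrices into blocks, with superscript 1 for the outliers and 2 for the other observations.

Lemma 1 applies to $W=G^{22}$ and $W'=G_r^{22}$. Up to $O_P(r)$,
$$\operatorname{tr}G_r^{22}=n,\qquad\operatorname{dg}G_r^{22}=n,\qquad\operatorname{off}G_r^{22}=n^2/p .$$
By [11], $\|G^{11}/L-I\|_{op}=o_P(1)$. The mixed block satisfies
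$$\|G_r^{12}\|^2\le\operatorname{tr}(G_r^{11})\,\|G_r^{22}\|_{op}=O_P(rL).$$

Let $A=G_r^{11}/L$. The difference $G^{11}-G_r^{11}$ is positive semidefinite of rank at most $r$. So the $m-r$ largest eigenvalues of $A$ are uniformly $1+o_P(1)$. By interlacing, $\operatorname{tr}(G-G_r)\ge rL(1-o_P(1))$, and block 2 contributes only $O_P(r)$ to this trace. Hence the other $r$ eigenvalues of $A$ sum to $o_P(r)$. Both $\operatorname{tr}A$ and $\|A\|^2$ are therefore $m-r+o_P(r)$.

Define $\chi\in[0,1]$ by
$$\operatorname{off}A=\chi\,\big(\|A\|^2-(\operatorname{tr}A)^2/m\big).$$
Multiplying the block of outlier columns of $X$ on the right by an orthogonal matrix preserves $S$ and the conditional law of $X$. So the law of $A$ is invariant under orthogonal conjugation. Given the spectrum of $A$, the mean of $\operatorname{dg}A$ is then $((\operatorname{tr}A)^2+2\|A\|^2)/(m+2)$. This gives $\mathbb E\chi=m/(m+2)$.

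We also have $\hat\tau_r^2/q=n^2/p+O_P(rL)$ and $F_r/q=O_P(1)$. Substituting into (2),
$$1-\hat\lambda_r=\frac{\chi\,\frac{m-r}{m}\,\varepsilon+o_P(\varepsilon)}{1+\frac{m-r}{r}\,\varepsilon+o_P(1)} .$$

If $r\to\infty$, then $m/r\to2$ and $\chi\to1$ in probability, which proves the first claim. If $r$ is fixed, $\mathbb P(m=2r)$ has a positive limit. Given $m=2r$, we have $\mathbb E\chi\ge1/2$, so $\chi\ge1/4$ with probability at least $1/3$. On that event the ratio is at least $(1-o_P(1))\,\varepsilon/16$. ∎

### 1.3 Proof of Theorem 3

We work in the eigenbasis of $C$. Let $B_r$ project onto the coordinates $j>r$, and put
$$B=B_k,\qquad M=S-C,\qquad R=n^{-1}\sum_te_tx_tx_t^\top ,$$
where the $e_t$ are independent uniform signs. We write $\mathbb E_e$ for the average over the signs. For every projection $P$ which does not depend on the signs,
$$\mathbb E_e\|PRP\|^2=n^{-2}\sum_t\|Px_t\|^4 .$$

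In the lemmas, $c$ depends only on $K$. By Minkowski's inequality, **B1** and **B2** imply
$$\mathbb E(x^\top Ax)^2\le K(\operatorname{tr}AC)^2\quad(A\succeq0),\qquad\mathbb E\|Bx\|^a\le K\tau_k^{a/2}.\tag{3}$$

We use the norm
$$[A]=\sup\{\langle A,V\rangle:\operatorname{rank}V\le k,\ \|V\|\le1\}.$$
Its square is the sum of the $k$ largest squared singular values $s_i(A)^2$. If $\operatorname{rank}(A-A')\le5k$, then $s_i(A)\ge s_{i+5k}(A')$. Summing squares over $i>k$ gives the first inequality below, and the second follows by symmetry:
$$\|A\|^2\ge[A]^2+\|A'\|^2-6[A']^2,\qquad\big|\|A\|^2-\|A'\|^2\big|\le6\big([A]^2+[A']^2\big).\tag{4}$$

The next lemma is a regularized form of Oliveira's lower tail bound, and we prove it by his method [13].

**Lemma 2.** *Let **B1** hold, $\theta>0$ and $d\ge\max\{1,\sum_j\gamma_j/(\gamma_j+\theta)\}$. There is a random $\eta\ge0$ with $\mathbb E\eta^2\le cd/n$ and*
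$$C-S\preceq\eta\,(C+\theta I).$$

*Proof.* Let $\tilde C,\tilde S$ be the true and sample covariance of $(C+\theta I)^{-1/2}x$. Then $\tilde C\preceq I$ and $\operatorname{tr}\tilde C\le d$. Put $s=\sqrt{d/n}$ and
$$f(w)=ns\,w^\top(\tilde C-\tilde S)w-\tfrac12ns^2K(w^\top\tilde Cw)^2 .$$
Since $e^{-b}\le1-b+b^2/2$ for $b\ge0$, we have $\mathbb Ee^{f(w)}\le1$.

Let $\pi_u=\mathcal N(u,I/d)$ and $Z=\max\{0,\log\int e^fd\pi_0\}$. By Markov's inequality, $\mathbb P(Z>b)\le e^{-b}$. For a unit vector $u$, the relative entropy of $\pi_u$ with respect to $\pi_0$ is $d/2$. The variational formula for relative entropy gives $\int f\,d\pi_u\le d/2+Z$. Also,
$$\int(w^\top\tilde Cw)^2d\pi_u\le3\Big(\int w^\top\tilde Cw\,d\pi_u\Big)^2\le12 .$$
Hence, for all unit $u$,
$$u^\top(\tilde C-\tilde S)u\le|\operatorname{tr}(\tilde C-\tilde S)|/d+s\,(6K+\tfrac12+Z)=:\eta .$$
By (3), the first term has second moment at most $K/n\le Ks^2$. ∎

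**Lemma 3.** *Let **B1** hold. There is a random $\eta\ge0$ with $\mathbb E\eta^2\le c\delta^2$ such that every orthogonal projection $P$ of corank at most $k$ satisfies*
$$\operatorname{tr}(PS)\ge(1-\eta)\operatorname{tr}(PC).$$

*Proof.* Let $Q$ project onto the intersection of the ranges of $P$ and $B$. Then $P-Q$ and $B-Q$ are projections of rank at most $k$, and
$$\operatorname{tr}P(C-S)=\operatorname{tr}(P-Q)(C-S)-\operatorname{tr}BM+\operatorname{tr}(B-Q)M .$$
Take $\eta'$ from Lemma 2 with $\theta=\tau_k/k$ and $d=2k$. The first term is at most $\eta'(\operatorname{tr}PC+\tau_k)$. By Cauchy–Schwarz, as in [14], the other two sum to at most $|\operatorname{tr}BM|+\sqrt k\,\|BMB\|$. By (3), both $\operatorname{tr}BM$ and $\|BMB\|$ have second moment at most $K\tau_k^2/n$. The claim follows because $\tau_k\le\operatorname{tr}PC$. ∎

**Lemma 4.** *Let **B1**, **B2** hold and $k\le n$. Then:*

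*(a) $\mathbb E\big([BMB]^2+[BRB]^2\big)\le c\,\varepsilon\,\Omega_k$.*

*(b) $\mathbb E\big|\|BMB\|^2-\mathbb E_e\|BRB\|^2\big|\le c\,\sigma_k^2/n$.*

*(c) Both of the following have expectation at most $c\delta$:*
$$\max_{r\le k}\frac{|\operatorname{tr}B_rM|}{\tau_r},\qquad\max_{r\le k}\frac{\big|\|B_rSB_r\|^2-\sigma_r^2-\|BMB\|^2\big|}{\Omega_r}.$$

*Proof.* (a) By symmetrization it suffices to treat $BRB$. Put $L=(n/k)^{2/a}$. Split $BRB=R'+R''$, where $R'$ contains the observations with $\|Bx_t\|^2\le L\tau_k$. By (3),
$$\mathbb E\|R''\|^2\le KL^{2-a/2}\tau_k^2/n=K\varepsilon\,\tau_k^2/n .$$

Let $\zeta=Bxx^\top B\,\mathbf 1\{\|Bx\|^2\le L\tau_k\}$. Cauchy–Schwarz and (3) give $\mathbb E\zeta^2\preceq K\tau_kBCB$ and $\mathbb E\operatorname{tr}\zeta^4\le KL^{4-a/2}\tau_k^4$. Expand the fourth power of $R'$ and use $\operatorname{tr}(\zeta_s\zeta_t\zeta_s\zeta_t)\le\operatorname{tr}(\zeta_s^2\zeta_t^2)$. This yields
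$$\mathbb E\big([R']^4\big)\le k\,\mathbb E\operatorname{tr}R'^4\le\frac{3kK^2\tau_k^2\sigma_k^2}{n^2}+\frac{kKL^{4-a/2}\tau_k^4}{n^3}\le c\,(\delta^2+\varepsilon^2)\,\Omega_k^2 ,$$
because $(k/n)L^{4-a/2}=\varepsilon^2$.

(b) Let $\psi_t=B(x_tx_t^\top-C)B$. The difference equals
$$n^{-2}\sum_{s\ne t}\langle\psi_s,\psi_t\rangle+n^{-2}\sum_t\big(\sigma_k^2-2x_t^\top BCx_t\big).$$
The second term has absolute mean at most $3\sigma_k^2/n$. In the first, the summands are centred, and distinct unordered pairs are uncorrelated. Moreover,
$$\mathbb E\langle\psi_1,\psi_2\rangle^2\le\mathbb E(x_1^\top Bx_2)^4\le K\,\mathbb E(x^\top BCx)^2\le K^2\sigma_k^4 .$$

(c) For a family $Y=(Y_i)$ of Euclidean vectors, let $|Y|_4=(\sum_i\|Y_i\|^4)^{1/4}$. Expanding and using Minkowski's inequality,
$$\mathbb E_e\Big|\sum_te_tY^{(t)}\Big|_4^4\le3\sum_i\Big(\sum_t\|Y_i^{(t)}\|^2\Big)^2\le3\Big(\sum_t|Y^{(t)}|_4^2\Big)^2 .$$
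By symmetrization, the average $\bar Y$ of $n$ i.i.d. copies satisfies $\mathbb E|\bar Y-\mathbb EY|_4^2\le7\,\mathbb E|Y|_4^2/n$.

Put $z_i=y_i/\sqrt{\gamma_i}$. Let $\mu_1$ and $\mu_2$ be the values of $|\bar Y-\mathbb EY|_4$ for the families $(z_iz_j)_{i,j\le k}$ and $(z_iBx)_{i\le k}$. By **B1** and Cauchy–Schwarz,
$$\mathbb E\mu_1^2\le7Kk/n,\qquad\mathbb E\mu_2^2\le7K\sqrt k\,\tau_k/n .$$
Separate the coordinates $r<j\le k$ from the coordinates $j>k$. For all $r\le k$,
$$|\operatorname{tr}B_rM|\le\mu_1\tau_r+|\operatorname{tr}BM|,\qquad|\langle B_rC,M\rangle|\le\mu_1\sigma_r^2+|\langle BC,M\rangle|,$$
and, by Cauchy–Schwarz,
$$0\le\|B_rMB_r\|^2-\|BMB\|^2\le\sigma_r^2\mu_1^2+2\sigma_r\mu_2^2 .$$
By (3), $\mathbb E|\operatorname{tr}BM|\le\tau_k\sqrt{K/n}$ and $\mathbb E|\langle BC,M\rangle|\le\sigma_k^2\sqrt{K/n}$. The claim now follows from
$$\|B_rSB_r\|^2=\sigma_r^2+2\langle B_rC,M\rangle+\|B_rMB_r\|^2$$
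and $\Omega_r\ge\max\{\sigma_r^2,\ 2\sigma_r\tau_k/\sqrt n\}$. ∎

*Proof of Theorem 3.*

**Choice of the event** Take $\eta_1$ from Lemma 3 for $x$. Take $\eta_2$ from Lemma 3 for $C^{1/2}x$, which also satisfies **B1**.

Let $\theta=\sqrt{\Omega_k/k}$. Then $\sum_j\gamma_j/(\gamma_j+\theta)\le k+\tau_k/\theta\le2\sqrt{kn}$, so Lemma 2 applies with $d/n=2\delta$. It gives $\eta_0$ for the observations $x_t$. It gives $\eta_\pm$ for the observations $\sqrt{1\pm e_t}\,x_t$, which have covariance $C$ and sample covariance $S\pm R$, and satisfy **B1** with $2K$.

From now on, constants also depend on $\alpha$. By Markov's inequality, the sample lies with probability at least $1-\alpha$ in a set on which:

- $\eta_1$, $\eta_2$, $\eta_0^2$, $\mathbb E_e\eta_\pm^2$ and the two maxima of Lemma 4(c) are $O(\delta)$;
- $[BMB]^2$, $\mathbb E_e([BRB]^2)$ and the difference in Lemma 4(b) are $O(\varepsilon\Omega_k)$.

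Choose $c_0$ so small that $\eta_0,\eta_1,\eta_2\le1/4$ on this set. Fix such a sample and any $r\le k$. Write $P=P_r$ and $\Omega=\Omega_r\ge\Omega_k$.

**The traces** Among projections of corank $r$, $B_r$ minimizes the trace against $C$, and $P$ minimizes the trace against $S$. Hence
$$(1-\eta_1)\tau_r\le(1-\eta_1)\operatorname{tr}(PC)\le\hat\tau_r\le\operatorname{tr}(B_rS)\le(1+O(\delta))\,\tau_r .$$
This is the first claim.

**Splitting the squared norm** Let $\Pi$ project onto the orthogonal complement of $C^{1/2}\ker P$. Define
$$D=C^{1/2}\Pi C^{1/2},\qquad H=PCP-D,\qquad N=S_r-D .$$
The matrix $D$ is the shorted operator [15] of $C$ on the range of $P$. It annihilates $\ker P$, so $D=PDP$. The matrix $C-D$ is positive semidefinite of rank $r$. Hence $H=P(C-D)P$ is positive semidefinite of rank at most $r$. By Weyl's inequality, the $i$th eigenvalue of $D$ is at least $\gamma_{i+r}$. Therefore
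$$\sigma_r^2\le\|D\|^2\le\langle D,C\rangle=:\beta .\tag{5}$$
The definition of $\eta_2$, applied to the projection $\Pi$, gives
$$\langle D,S\rangle=\operatorname{tr}(\Pi C^{1/2}SC^{1/2})\ge(1-\eta_2)\operatorname{tr}(\Pi C^2)=(1-\eta_2)\beta .\tag{6}$$

By interlacing, $\|S_r\|\le\|B_rSB_r\|$. Thus
$$\|N\|^2+2\langle D,S\rangle-\|D\|^2=\|S_r\|^2\le\sigma_r^2+\|BMB\|^2+O(\delta\Omega).\tag{7}$$
The matrix $N=PMP+H$ differs from $BMB$ by rank at most $5k$. Inserting the first inequality of (4) into (7) cancels $\|BMB\|^2$. With (5), this leaves
$$[N]^2+2\langle D,S\rangle-\beta\le\sigma_r^2+O(\varepsilon\Omega).\tag{8}$$
By (6), the left side is at least $[N]^2+(1-2\eta_2)\beta$. It follows that $\beta\le\sigma_r^2+O(\varepsilon\Omega)$. Now (5), (6) and (8) give
$$\|D\|^2,\ \beta,\ \langle D,S\rangle=\sigma_r^2+O(\varepsilon\Omega),\qquad[N]^2=O(\varepsilon\Omega).\tag{9}$$

**The term $\langle C,S_r\rangle$** Call $V$ *admissible* if $V=PVP\succeq0$, $\operatorname{rank}V\le k$ and $\|V\|\le1$. For such $V$,
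$$\langle V,C+\theta I\rangle\le\|PCP\|+\theta\sqrt k\le\|D\|+\|H\|+\sqrt\Omega .\tag{10}$$
If $H\ne0$, pair $H=N+P(C-S)P$ with the admissible matrix $H/\|H\|$. This gives
$$\|H\|\le[N]+\eta_0\big(\|D\|+\|H\|+\sqrt\Omega\big).$$
So $\|H\|^2=O(\varepsilon\Omega)$, and the right side of (10) is $O(\sqrt\Omega)$. We also have $\langle H,D\rangle=\beta-\|D\|^2$ and $|\langle H,N\rangle|\le\|H\|\,[N]$. By (9),
$$\langle C,S_r\rangle=\langle D,S\rangle+\langle H,D\rangle+\langle H,N\rangle=\sigma_r^2+O(\varepsilon\Omega).$$

**The term $\hat\sigma_r^2$** Write $\pm R=M+\big(C-(S\mp R)\big)$, and note that $PMP=N-H\preceq N$. For admissible $V$, (10) yields
$$\langle V,\pm R\rangle\le[N]+\eta_\mp\,O(\sqrt\Omega).$$
The supremum defining $[PRP]$ is attained at a symmetric matrix supported on the range of $P$. Its positive and negative parts are admissible. Hence $\mathbb E_e([PRP]^2)=O(\varepsilon\Omega)$.

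Apply the second inequality of (4) to the pairs $(PRP,BRB)$ and $(N,BMB)$, and use the bound from Lemma 4(b) in between. Up to errors $O(\varepsilon\Omega)$,
$$F_r=\mathbb E_e\|PRP\|^2=\mathbb E_e\|BRB\|^2=\|BMB\|^2=\|N\|^2 .$$
By the identity in (7) and by (9),
$$\hat\sigma_r^2=\|S_r\|^2-F_r=2\langle D,S\rangle-\|D\|^2+O(\varepsilon\Omega)=\sigma_r^2+O(\varepsilon\Omega).\qquad∎$$

### 1.4 Proof of Theorem 4

We work on the event of Theorem 3. For small $c_0$ we have $k\le p/2$, so $n/q\le2K$.

Let $\Delta=\sigma_r^2-\tau_r^2/q\ge0$. Since $\tau_r^2/q\le\sigma_r^2\le\Omega_r$, Theorem 3 and (1) show that both $(1-\lambda_r^\star)\hat E_r$ and $\hat\sigma_r^2-\hat\tau_r^2/q$ equal $\Delta+O(\varepsilon\Omega_r)$.

By Cauchy–Schwarz, $F_r\ge\hat\tau_r^2/n$. Therefore
$$\hat E_r\ge\Delta+\tau_r^2/n-O(\varepsilon\Omega_r)\ge\frac{\Omega_r}{1+2K}-O(\varepsilon\Omega_r).$$
For small $c_0$ this gives $\Omega_r=O(\hat E_r)$, and then $F_r=\hat E_r+O(\Omega_r)=O(\hat E_r)$. Subtracting (2) from (1),
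$$|\hat\lambda_r-\lambda_r^\star|\,\hat E_r=O\big(\varepsilon\Omega_r+\Omega_r/n+F_r/q\big)=O(\varepsilon\hat E_r).$$

Now let $r=0$ and assume only **B1**. By (3), $\hat\tau_0/\tau_0$ and $\langle C,S\rangle/\sigma_0^2$ are $1+O_P(n^{-1/2})$. The proof of Lemma 4(b) uses only **B1** and applies with $B=I$. It gives
$$\hat\sigma_0^2=2\langle C,S\rangle-\sigma_0^2+\|M\|^2-F_0=\sigma_0^2\,\big(1+O_P(n^{-1/2})\big).$$
The argument above then applies with $n^{-1/2}$ in place of $\varepsilon$. ∎

### 1.5 Proof of Theorem 5

By (1), $\langle S-C,S_r-T_r\rangle=\lambda_r^\star\hat E_r$. Hence
$$\|C_r^{oc}-C\|^2=\|S-C\|^2-\hat\lambda_r\hat V_r+2\hat V_r(\hat\lambda_r-\lambda_r^\star).$$
The matrix $\xi_t$ is the orthogonal projection of $x_tx_t^\top$ onto the traceless matrices supported on the range of $P_r$. So, for every $r$,
$$\hat V_r\le\bar V:=\frac1{n(n-1)}\sum_t\|x_tx_t^\top-S\|^2,\qquad\mathbb E\bar V=\mathbb E\|S-C\|^2 .$$
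By the definition of $\hat r$, its loss exceeds the smallest loss by at most $4\bar V\max_{r\le k}|\hat\lambda_r-\lambda_r^\star|$. Apply Theorem 4 to the maximum and Markov's inequality to $\bar V$, each with failure probability $\alpha/2$. ∎
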